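# Safe prediction horizons for Funnel MPC with relative degree two and polyhedral funnels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funnel MPC keeps a tracking error within prescribed bounds without terminal conditions. For scalar systems with relative degree two, its recursive feasibility has been derived from a principle that does not involve the cost: constraints that can be met over a sufficiently long horizon can be met forever. We determine when this principle survives in higher dimensions. For the double integrator with at least three outputs and inputs in a norm ball, it holds for all polyhedral funnels and all bounds on input and velocity if and only if that ball is an ellipsoid. In that case a funnel-dependent multiple of the braking time suffices, even for nonconvex funnels. This extends to time-varying funnels and to nonlinear systems with stable internal dynamics and velocity-independent gain, if the input bound is large. For every other norm there are a convex funnel, a velocity bound and a state from which the optimal control problem is solvable for every horizon, although no control meets the constraints forever. Under componentwise bounds, such states exist for five arbitrarily weakly coupled double integrators, however large the input bound is.

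## 1. Introduction

Model Predictive Control (MPC) looks only a finite time ahead, so it may accept a plan that leads into a dead end. *Recursive feasibility* is the guarantee that this does not happen. Without terminal constraints it is usually obtained from optimality, on sublevel sets of the value function; see Boccia et al. (2014), Esterhuizen et al. (2021) and Perez et al. (2026). A stronger guarantee covers every admissible plan, and hence every cost and every early termination of the solver. Kerrigan (2000) calls this strong feasibility and relates it, in discrete time, to finite determination of the maximal control invariant set. In robotics, the corresponding question is whether inevitable collision states (Fraichard and Asama, 2004) can be recognized with a bounded look-ahead.

Funnel MPC (FMPC) was introduced by Berger et al. (2020), with a barrier cost modelled on the funnel controller of Ilchmann et al. (2002). For relative degree one, any horizon works if the input bound is large (Berger et al., 2022). For relative degree two, Dennstädt (2022) adds a funnel for the error derivative, following Hackl et al. (2013). He outlines a proof of recursive feasibility for scalar systems and long horizons, and announces a multivariable version. His argument concerns only the sets of admissible controls, not the cost. Later work reaches arbitrary relative degree by changing the optimization problem, through feasibility constraints (Berger and Dennstädt, 2022) or auxiliary errors (Berger and Dennstädt, 2024); see also Dennstädt (2026). In these schemes the funnel cross-sections are balls.

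We ask whether the long-horizon principle of Dennstädt (2022) holds for the most common multivariable constraints, the polyhedral ones. They include componentwise error bounds and corridors between obstacles. The answer depends on the shape of the *input* constraint.

- For the double integrator with $m\ge3$ outputs and inputs in a norm ball, a finite horizon suffices for all polyhedral funnels and all bounds exactly when the ball is an ellipsoid (Theorem 2).
- For ellipsoids and a large input bound $M$, a look-ahead of order $1/M$ beyond the time shift suffices for the nonlinear systems and time-varying funnels of Section 2 (Theorem 3).
- For boxes in dimension five, the principle fails under arbitrarily weak coupling, for every horizon and every $M$ (Theorem 4).

The reason is that full braking against a wall maps the velocity to a nearest point, in the input norm, of the plane parallel to the wall. In a Euclidean norm this loses speed. In any other norm on $\mathbb R^m$, $m\geq3$, a cycle of forced brakings can restore the velocity. That nearest-point maps single out Euclidean spaces in these dimensions is classical (Phelps, 1957; Stiles, 1965), and our construction rests on the related theorem of Kakutani (1939). We also use time scaling of trajectories, as in Hollerbach (1984), and spline multipliers of the kind known from Landau's problem (Schoenberg and Cavaretta, 1970).

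**Notation:** $|\cdot|$ and $x\cdot x'$ are the standard norm and scalar product, $|I|$ is the length of an interval, and $\Pi_S$ is the orthogonal projection onto a subspace $S$. A norm is *Euclidean* if its unit ball is an ellipsoid. $W^{k,\infty}$ consists of the functions on $[0,\infty)$ that are bounded together with their first $k$ weak derivatives. The symbol $\partial$ denotes Clarke's generalized gradient, which for convex functions is the subdifferential.

## 2. System class and control objective

### 2.1 System class

We consider systems with relative degree two in Byrnes–Isidori form,
$$\ddot y=f(y,\dot y,\eta)+\gamma(y,\eta)u,\qquad \dot\eta=g(y,\dot y,\eta),\tag{1}$$
with $y,u\in\mathbb R^m$ and state $x=(y,\dot y,\eta)$. The maps $f,g,\gamma$ are locally Lipschitz. The matrix $\gamma$ is invertible everywhere and, as for mechanical systems, does not depend on $\dot y$.

The internal dynamics are bounded-input, bounded-state (BIBS) stable. That is, for each $c_0$ there is $c_1$ such that $|\eta(0)|\le c_0$ and $|y|+|\dot y|\le c_0$ on $[0,t]$ imply $|\eta(t)|\le c_1$.

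### 2.2 Control objective

Fix two norms $\|\cdot\|$ and $\|\cdot\|_\circ$ on $\mathbb R^m$. Let $\Omega\subset\mathbb R^m$ be *polyhedral*, by which we mean a bounded union of finitely many nonempty open convex polyhedra. Let $y_{\rm ref},\psi_0\in W^{3,\infty}$ and $\psi_1\in W^{1,\infty}$ satisfy $\inf\psi_0>0$ and, for some $\varepsilon>0$,
$$\psi_1(t)\ge\varepsilon+|\dot\psi_0(t)|\sup_{z\in\Omega}\|z\|_\circ\qquad(t\ge0).\tag{2}$$
The error $e=y-y_{\rm ref}$ is to satisfy
$$e(t)\in\psi_0(t)\Omega,\qquad\|\dot e(t)\|_\circ<\psi_1(t),\tag{3}$$
using inputs with $\|u(t)\|\le M$. Condition (2) allows the error to keep its relative position in the funnel.

Let $\mathcal D_t$ be the set of states satisfying (3) at time $t$. A control is *admissible* on an interval if it obeys the input bound and its response stays in $\mathcal D_t$. We write $\mathcal U^M_T(\hat t,\hat x)$ for the admissible controls on $[\hat t,\hat t+T]$ with $x(\hat t)=\hat x$, and we allow $T=\infty$.

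## 3. Funnel MPC

For $\lambda_u\ge0$, define the stage cost
$$\ell(t,x,u)=\frac1{\operatorname{dist}(e/\psi_0,\mathbb R^m\setminus\Omega)}+\frac1{1-\|\dot e\|_\circ^2/\psi_1^2}+\lambda_u|u|^2$$
for $x\in\mathcal D_t$, and $\ell=\infty$ otherwise. Both denominators are Lipschitz along trajectories. Hence a control bounded by $M$ has finite cost on a compact interval exactly when it is admissible. Weak\* compactness and Fatou's lemma then give a minimizer whenever an admissible control exists, as in Berger et al. (2022).

**Algorithm 1 (FMPC).**
**Given:** system (1), the data of Section 2.2, $M>0$ and $x(0)\in\mathcal D_0$.
**Set** a time shift $\delta>0$, a horizon $T>\delta$ and $\hat t=0$.
**Steps:**

(a) Measure $\hat x=x(\hat t)$. If $\mathcal U^M_T(\hat t,\hat x)=\emptyset$, the algorithm *fails*.

(b) Select $u^\star\in\mathcal U^M_T(\hat t,\hat x)$, nominally a minimizer of $\int_{\hat t}^{\hat t+T}\ell\,dt$.

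(c) Apply $u^\star$ on $[\hat t,\hat t+\delta)$, replace $\hat t$ by $\hat t+\delta$ and return to (a).

A *run* is an execution with arbitrary selections in (b).

We call $\tau>0$ *safe* for $B\subset\mathcal D_0$ if
$$\mathcal U^M_\tau(\hat t,\hat x)\ne\emptyset\ \Longrightarrow\ \mathcal U^M_\infty(\hat t,\hat x)\ne\emptyset$$
for every $\hat x$ reached from $B$, at any time $\hat t\ge0$, by an admissible control. If $\tau$ is safe and $T\ge\tau+\delta$, then an initially feasible run from $B$ never fails, because the unused part of each plan has length at least $\tau$.

A state $x^0$ is a *trap* if $\mathcal U^M_T(0,x^0)\neq\emptyset$ for all finite $T$, but $\mathcal U^M_\infty(0,x^0)=\emptyset$. From a trap, every run is initially feasible and fails later, whatever $T$, $\delta$ and the cost are.

## 4. Main results

**Theorem 2.** *Let $m\ge3$. Consider $\ddot y=u$ with $y_{\rm ref}=0$, $\psi_0=1$ and constant $\psi_1$.*

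(i) *If $\|\cdot\|$ is Euclidean, then for every polyhedral $\Omega$ there is $C>0$ such that $C\psi_1/M$ is safe for $\mathcal D_0$, for all $M,\psi_1>0$.*

(ii) *If $\|\cdot\|$ is not Euclidean, then there are an open convex polytope $\Omega=-\Omega$ and $c>0$ such that a trap exists whenever $\psi_1\ge c\sqrt M$. Moreover, for these $M,\psi_1$ and all $T>\delta>0$, some run starting at rest at the origin fails.*

**Theorem 3.** *Let $m\geq1$ and let $\|\cdot\|$ be Euclidean. Under the assumptions of Section 2, let $B\subset\mathcal D_0$ be compact. Then there are $M_0,C>0$ such that, for all $M\ge M_0$, the time $C/M$ is safe for $B$ and $\mathcal U^M_\infty(0,x^0)\ne\emptyset$ for all $x^0\in B$. Hence, if $T\ge\delta+C/M$, no run from $B$ fails, and every such run satisfies (3) and $\|u(t)\|\le M$ for all $t\ge0$.*

**Theorem 4.** *Let $\|\cdot\|$ be the maximum norm on $\mathbb R^5$, and let $\Omega=(-1,1)^5$, $y_{\rm ref}=0$, $\psi_0=1$. There are matrices $\Gamma$ arbitrarily close to the identity such that $\ddot y=\Gamma u$ has a trap for all constants $M,\psi_1>0$. Moreover, for all $M,\psi_1>0$ and $T>\delta>0$, some run starting at rest at the origin fails.*

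Theorems 2(i) and 3 are proved in Section 4.1, Theorem 2(ii) in Sections 4.2 and 4.3, and Theorem 4 in Section 5.

### 4.1 Ellipsoidal input bounds

After rescaling, both positive results concern a system
$$\dot z=v,\qquad\dot v=F(\sigma,v)+G(\sigma)u,\qquad\dot\sigma=H(\sigma,v),\qquad|u|\le1,\tag{4}$$
with a fixed initial state and the constraints $\Phi(z)<0$, $\Psi(\sigma,v)<0$. Here
$$\Phi(z)=\min_j\max_{i\in I_j}(n_i\cdot z-b_i),\qquad\Psi(\sigma,v)=\|v-\zeta(\sigma)\|_\circ-\varrho(\sigma),$$
with unit vectors $n_1,\dots,n_N\in\mathbb R^m$.

**Proposition 5.** *For $m,N\in\mathbb N$ and $\Lambda\ge1$ there are $T_0,\vartheta>0$ with the following property. Assume:*

- (A1) *$\|\cdot\|_\circ\le\Lambda|\cdot|$, and $|\Pi_Sv|\le\Lambda\max_{i\in J}|n_i\cdot v|$ for all $v$ whenever $S=\operatorname{span}\{n_i:i\in J\}$.*
- (A2) *On the closure of the set of states reachable within time $2T_0$ under $\Phi,\Psi\le0$, we have $|v|\le\Lambda$, $\Psi(\sigma,0)\le-1/\Lambda$ and $|F|,|H|,|G-I|\le\vartheta$. The maps $F,G,H,\zeta,\varrho$ are $\vartheta$-Lipschitz near this set.*

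*If the constraints can be met on $[0,T_0]$, then they can be met on $[0,2T_0]$.*

We use the maximum principle with state constraints (Vinter, 2000, Thm. 9.3.1) in the following form. Let $(X,w)$ be a strong local minimizer of $\varphi(X(T))+K\max_t\Theta(X(t))$ subject to $\dot X=\mathcal F(X,w)$ and a given $X(0)$. Here $K>0$, $\varphi$ is smooth, $\mathcal F$ and $\Theta$ are locally Lipschitz, and $w$ takes values in a compact set. Then there are a finite measure $\mu\ge0$, carried by the times at which $\Theta(X)$ is maximal, and measurable $\alpha\in\partial\Theta(X)$ and $\beta\in\partial_X(P\cdot\mathcal F)(X,w)$ with
$$P(t)=-\nabla\varphi(X(T))+\int_t^T\beta\,ds-\int_{[t,T]}\alpha\,d\mu,$$
such that $w$ maximizes $P\cdot\mathcal F(X,\cdot)$ almost everywhere.

To obtain this form, treat the maximum of $\Theta$ as a free constant state. Its transversality condition says that $\mu([0,T])$ equals $K$ times the cost multiplier. If that multiplier vanished, then all multipliers would, so it can be taken to be one.

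*Proof of Proposition 5.* Throughout, $C$ denotes constants depending only on $\Lambda$. The time $T_0$ is fixed in Step 3. Afterwards, $\vartheta$ is chosen so that $\vartheta$ and $\vartheta T_0$ are small in terms of $m$ and $\Lambda$.

*Step 1: An extremal trajectory.* Choose $c_0\in(0,\frac1{2\Lambda}]$ such that $\Phi,\Psi\le-c_0$ along some trajectory on $[0,T_0]$. Put $\Theta=\max\{\Phi,\Psi,-c_0\}$ and minimize
$$-T+\frac{2T_0}{c_0}\max_{[0,T]}\Theta$$
over all $T\le2T_0$ and all trajectories with $\Theta\le0$ on $[0,T]$. A minimizer exists, since the reachable set is bounded and (4) is affine in $u$.

The minimal value is at most $-3T_0$. Therefore the minimizer satisfies $T\ge T_0$ and $c:=\max\Theta\in[-c_0,-c_0/2]$. It remains to exclude $T<2T_0$, so assume this inequality. Write $a=\dot v$, so that $|a|\le2$. Call the index $i$ *active* at time $t$ if $n_i\cdot z(t)=b_i+c$.

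Append a clock to (4) and multiply all right-hand sides by an additional control $\lambda\in[\frac12,2]$. Our trajectory, with $\lambda=1$, is a local minimizer of the resulting problem on the fixed interval $[0,T]$. The costate of the clock is $1$. Split $\alpha\,d\mu$ into its contributions from $\Phi$ and $\Psi$. The costates $\xi,p,\pi$ of $z,v,\sigma$ then satisfy
$$\begin{aligned}\xi(t)&=-\int_{[t,T]}n\,d\mu_0,&\tilde p(t)&:=\int_t^T(\xi+r_1)\,ds,\\ p(t)&=\tilde p(t)-\int_{[t,T]}l\,d\mu_1,&\pi(t)&=\int_t^Tr_2\,ds-\int_{[t,T]}k\,d\mu_1.\end{aligned}\tag{5}$$
Here $|r_1|+|r_2|\le C\vartheta(|p|+|\pi|)$ and $|k|\le C\vartheta$. The vector $n(s)$ lies in the span of the normals active at $s$. The measure $\mu_1$ is carried by $\{\Psi=c\}$, and $l(s)$ is a subgradient of $\Psi(\sigma(s),\cdot)$ at $v(s)$.

The input maximizes $p\cdot Gu$. Maximality at the interior value $\lambda=1$ gives
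$$1+\xi\cdot v+p\cdot a+\pi\cdot H=0\quad\text{a.e.}\tag{6}$$
Apply the subgradient inequality at the points $0$ and $v(t)$. For $\mu_1$-almost all $s$ and all $t$, it gives
$$l(s)\cdot v(s)\ge\tfrac1{2\Lambda},\qquad l(s)\cdot(v(s)-v(t))\ge-C\vartheta|s-t|.\tag{7}$$

*Step 2: The trajectory brakes.* Define the nonincreasing functions
$$W(t)=\int_t^T(1+|p|)\,ds,\qquad\omega(t)=\mu_1([t,T]).$$
Gronwall's lemma gives $|\pi|\le C\vartheta(W+\omega)$. Differentiate $\tilde p\cdot v$, insert (6), and integrate using Fubini's theorem. This yields
$$-\tilde p(t)\cdot v(t)=R(t)+\int_{[t,T]}l(s)\cdot(v(s)-v(t))\,d\mu_1(s),$$
$$-p(t)\cdot v(t)=R(t)+\int_{[t,T]}l\cdot v\,d\mu_1,$$
where $R(t)=\int_t^T(1+2p\cdot a+\pi\cdot H-r_1\cdot v)\,ds$. Since $p\cdot a\ge(1-2\vartheta)|p|$, we have
$$R(t)\ge W(t)-C\vartheta\int_t^T(W+\omega)\,ds.$$
As $\vartheta T$ is small, the second identity and (7) give
$$W+\omega\le-C\,p\cdot v\le C|p|.\tag{8}$$
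In particular, $p\neq0$ on $[0,T)$ and $\int_t^T(W+\omega)\,ds\le CW(t)$. The first identity and (7) now give
$$\tilde p\cdot v\le-\tfrac34W.\tag{9}$$
From (8) we also obtain $|\tilde p|\le C|p|$ and $|r_1|\le C\vartheta|p|$.

The maximum condition implies $\big|a-p/|p|\big|\le4\vartheta$. Hence, by (8),
$$E:=\big|a-\tilde p/|p|\big|\le4\vartheta+\Lambda\omega/|p|\le C\vartheta-C\,a\cdot v .$$
The term $a\cdot v$ is the derivative of the bounded function $|v|^2/2$. Thus
$$\int_0^TE\,dt\le C.\tag{10}$$

*Step 3: Descent in the dimension.* The idea is that slow braking forces $W$ to decay very fast. A component of $\tilde p$ parallel to all active walls is almost affine, so it can decay that fast only if it is negligible. This confines the braking to ever smaller subspaces.

Let $S$ be a subspace and $I\subset[0,T)$ a compact interval of positive length. We call $(S,I)$ a *$(\theta,\alpha)$-window* if

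- (W1) $n_i\in S$ for every $i$ that is active somewhere in $I$;
- (W2) $\max_I|\Pi_Sv|+\int_IE\,dt\le\theta|I|$;
- (W3) $\tilde p\cdot\Pi_Sv\le-\alpha W$ on $I$.

*Claim.* For each $\theta'\in(0,1]$ there is $\theta\in(0,1]$, depending only on $\theta',m,N,\Lambda$, with the following property. If $(S,I)$ is a $(\theta,\alpha)$-window with $\alpha\ge\frac14$, then there is a $(\theta',\alpha-\frac1{2m})$-window $(S',I')$ with $S'\subsetneq S$.

The claim finishes the proof. Put $\theta_0=1$, and let $\theta_{j+1}$ be the value it assigns to $\theta_j$. By (9) and (10), $(\mathbb R^m,[0,T_0/2])$ is a $(\theta_m,\frac34)$-window if $T_0$ is large enough. After at most $m$ applications of the claim we reach $S=\{0\}$ with $\alpha\ge\frac14$. Then (W3) contradicts $W>0$.

To prove the claim, let $w=\Pi_Sv$. By (W3), $w$ does not vanish on $I$, and
$$\frac d{dt}|w|\le E-D,\qquad D:=\frac W{4|p||w|}.$$
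Hence $\int_I(D+E)\,dt\le2\theta|I|$. Starting at the left end of $I$, lay down consecutive intervals $[t,t+|w(t)|/4]$. Those contained in $I$ cover at least half of it. One of them, $J$, therefore satisfies
$$\int_J(D+E)\,dt\le4\theta|J|,\qquad2|J|\le|w|\le6|J|\ \text{ on }J.\tag{11}$$

Put $\kappa=\theta'/(36\Lambda)$. Suppose some index is active somewhere in $J$, but nowhere in a closed subinterval of relative length $\kappa$. Then pass to that subinterval and repeat. After at most $N$ steps we obtain $J'\subset J$ with $|J'|\ge\kappa^N|J|$, such that each index active somewhere in $J'$ is active in every closed subinterval of relative length $\kappa$.

For these indices, Rolle's theorem gives $|n_i\cdot v|\le6\kappa|J'|$ on $J'$. Let $S'\subset S$ be the span of their normals. By (A1),
$$|\Pi_{S'}v|\le\theta'|J'|/6\quad\text{on }J'.\tag{12}$$
Comparison with (11) shows that $S'\ne S$.

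Divide $J'$ into consecutive thirds $I',I'',I'''$. Then $(S',I')$ satisfies (W1). By (11) and (12), it satisfies (W2) with $\theta'$ as soon as $12\theta\kappa^{-N}\le\theta'/2$.

For (W3), the Cauchy–Schwarz inequality and (11) give
$$\int_{I''}\frac{-\dot W}W\,dt\ge\int_{I''}\frac{dt}{4D|w|}\ge\frac{|I''|^2}{96\,\theta|J|^2}\ge\frac{\kappa^{2N}}{864\,\theta}=:A.$$
So the value $W_*$ of $W$ at the left end of $I'''$ satisfies $W_*\le e^{-A}W(t)$ for all $t\in I'$.

By (5), $\Pi_{S'^\perp}\xi$ is constant on $J'$. Hence $|\Pi_{S'^\perp}\tilde p-\chi|\le C\vartheta W$ on $J'$ for some affine function $\chi$. Since $|\tilde p|\le C|p|$, we get $\int_{I'''}|\chi|\,dt\le CW_*$. As $\chi$ is affine, it follows that $\max_{J'}|\chi|\le CW_*/|J'|$. Using $|w|\le\min\{\Lambda,6|J|\}$, we obtain on $I'$
$$|\tilde p\cdot(\Pi_S-\Pi_{S'})v|\le|\Pi_{S'^\perp}\tilde p|\,|w|\le C(\kappa^{-N}e^{-A}+\vartheta)W\le\frac W{2m},$$
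provided $\theta$ and $\vartheta$ are small. This proves (W3) and the claim. ∎

*Proof of Theorems 2(i) and 3.* After a linear change of coordinates we may assume $\|\cdot\|=|\cdot|$. It suffices to show that $\mathcal U^M_\tau\ne\emptyset$ implies $\mathcal U^M_{2\tau}\ne\emptyset$ at every reachable state. Indeed, we can then follow a control of length $2\tau$ for time $\tau$ and repeat, which produces an element of $\mathcal U^M_\infty$.

For Theorem 2(i), use the time $Mt/\psi_1$, the position $My/\psi_1^2$ and the input $u/M$. This gives (4) with $F=0$, $G=I$, no variable $\sigma$, and $\Psi=\|v\|_\circ-1$. The numbers $N$ and $\Lambda$ do not depend on $M$ or $\psi_1$. So Proposition 5 applies with $\tau=T_0\psi_1/M$.

For Theorem 3, put $z=e/\psi_0$, $v=\dot z$ and $\sigma=(t,z,\eta)$. Then
$$\dot v=F_0(\sigma,v)+G_0(\sigma)u,\qquad\dot\sigma=H_0(\sigma,v),\qquad G_0=\gamma/\psi_0,$$
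and (3) reads
$$z\in\Omega,\qquad\|v+z\dot\psi_0/\psi_0\|_\circ<\psi_1/\psi_0.$$
By (2), the last inequality holds at $v=0$ with a uniform margin.

By BIBS stability, $(z,v,\eta)$ stays in a fixed bounded set along all trajectories from $B$ that remain in the closed funnels. Near this set, all the above data and $G_0^{-1}$ are bounded and Lipschitz, uniformly in $t$ and $M$.

At a reachable state with $\sigma=\hat\sigma$, let $A=G_0(\hat\sigma)^{-1}$. Use the time $M(t-\hat t)$ and the variables $MAz$, $Av$, $\sqrt M\sigma$, $u/M$. We obtain (4) with
$$F=AF_0/M,\qquad G=AG_0,\qquad H=H_0/\sqrt M.$$
The numbers $N$ and $\Lambda$, and hence $T_0$, can be chosen independently of the state and of $M$. All quantities that (A2) requires to be small are $O(M^{-1/2})$. So Proposition 5 applies with $\tau=T_0/M$ for all large $M$.

For initial feasibility, reduce $v$ linearly to zero in a short time and keep it there. By compactness of $B$ and convexity of the derivative constraint, one such time works for all $x^0\in B$. The required inputs are uniformly bounded. ∎

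### 4.2 A criterion for traps

Let $h(q)=\max_{\|a\|\le M}q\cdot a$. Then $\partial h(q)$ is the set of maximizers. The map $\partial h$ is monotone and upper semicontinuous.

**Lemma 6.** *Consider $\ddot y=u$ as in Theorem 2, with $\Omega$ an open convex polytope containing $0$. Let $y\in W^{2,\infty}$ be periodic with $\|\dot y\|_\circ<\psi_1$. Let $p$ be continuous and piecewise affine with knots $0<t_1<t_2<\dots\to\infty$, and let $p$ and $\dot p$ decay exponentially. Denote the jump of $\dot p$ at $t_k$ by $\nu_k$. Assume:*

- (T1) *$y(t)\in\Omega$ except at the knots, and $y(t_k)$ lies in the relative interior of a facet with inward normal $\nu_k$;*
- (T2) *$\ddot y\in\partial h(p)$ almost everywhere;*
- (T3) *$\ddot y\notin\partial h(\nu_k)$ almost everywhere on some interval ending at $t_k$, for each $k$.*

*Then $(y(0),\dot y(0))$ is a trap. Moreover, for all $T>\delta>0$, some run starting at rest at the origin fails.*

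*Proof.* Let $y+d$ be an admissible trajectory on $[0,\infty)$. By (T1), $\nu_k\cdot d(t_k)>0$ for all $k$. By (T2), $p\cdot\ddot d\le0$. Two integrations by parts give
$$0<\nu_1\cdot d(t_1)\le\sum_k\nu_k\cdot d(t_k)\le p(0)\cdot\dot d(0)-\dot p(0)\cdot d(0).\tag{13}$$
So no such trajectory starts at $(y(0),\dot y(0))$.

Now fix a finite horizon. Choose $b_k\in\partial h(\nu_k)$, put $t_0=0$, and replace $\ddot y$ on $(t_{k-1},t_k)$ by $(1-\epsilon_k)\ddot y+\epsilon_kb_k$. By (T3), this change increases $\nu_k\cdot y(t_k)$ by a positive multiple of $\epsilon_k$. The earlier changes contribute $O(\epsilon_1+\dots+\epsilon_{k-1})$.

Choose the ratios $\epsilon_k/\epsilon_{k-1}$ so large that the total effect is positive at each of the finitely many knots within the horizon. Then scale all $\epsilon_k$ down by a common factor. By (T1), the resulting trajectory $\hat y$ is admissible. So the state is a trap.

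For the last assertion, construct $\hat y$ on $[0,t_1+T]$. The trajectory $(1-\epsilon)\hat y$ is admissible as well. For small $\epsilon>0$, its restriction to $[0,t_1]$ has no infinite admissible continuation. Indeed, the right-hand side of (13) would be $O(\epsilon)$, whereas $\nu_1\cdot d(t_1)$ tends to a positive limit as $\epsilon\to0$.

The initial state of $(1-\epsilon)\hat y$ can be reached admissibly from rest at the origin. To do so, follow $\theta(t)y(t)$, where $\theta$ rises smoothly and slowly from $0$ to $1-\epsilon$ over many periods. A run may take its plans from the concatenated trajectory until it has passed the point $(1-\epsilon)\hat y(t_1)$. After that it must fail. ∎

### 4.3 All other norms

Let $M=1$. In this subsection, $c,C>0$ depend only on $\|\cdot\|$. Call $q\ne0$ *regular* if $\partial h(q)$ consists of a single point $a(q)$. Almost every $q$ is regular.

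For an oriented plane $Q\subset\mathbb R^m$, let $q(\theta)$ be its unit circle, parametrized by angle, and put
$$[x,x']=\det(\Pi_Qx,\Pi_Qx').$$
Call $Q$ *good* if $q(\theta)$ is regular for almost every $\theta$. For a good plane, define
$$V(\theta)=-\frac12\int_\theta^{\theta+\pi}\frac{a(q(s))}{h(q(s))^2}\,ds .$$
Then $V(\theta+\pi)=-V(\theta)$ and $V'=a(q)/h(q)^2$, so $|V|,|V'|\le C$. Since $\Pi_Qa(q)=h(q)q+(h(q))'q'$, the derivative of $-q'/h(q)$ equals $\Pi_QV'$. Consequently,
$$\Pi_QV=-q'/h(q),\qquad[V,x]=q\cdot x/h(q).\tag{14}$$
Reversing the orientation while keeping $q(0)$ changes the signs of $V(0)$ and of $[\cdot,\cdot]$.

The curve $V$ is the velocity of a continuous braking manoeuvre that turns around without losing speed. The next lemma provides a detour that gains speed.

**Lemma 7.** *Let $m\ge3$ and let $\|\cdot\|$ be non-Euclidean. For every $r>0$ there are a good oriented plane $Q$, parametrized so that $q_0=q(0)$ is regular, and a vector $n$ such that*
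$$|n-q_0|<r,\qquad n\cdot V(0)=0,\qquad[b,a(q_0)]>0\ \text{ for all }b\in\partial h(n).$$

*Proof. Case 1: every nonzero vector is regular.* Suppose the assertion fails for some $r$. Using both orientations, we get $[a(n),a(q_0)]=0$ for all $Q$, all $q_0$ and all $n\perp V(0)$ near $q_0$.

Let $\zeta$ be a direction to which no segment of $\{h=1\}$ is parallel. Such directions are dense, because the directions of segments in the boundary of a convex body form a null set (Ewald et al., 1970). The cone
$$\Sigma=\{n\ne0:\zeta\cdot a(n)=0\}$$
consists of the unique minimizers of $h$ on the lines parallel to $\zeta$ that miss the origin. It is thus a graph over $\zeta^\perp\setminus\{0\}$.

For a unit vector $q_0\in\Sigma$, take $Q=\operatorname{span}\{q_0,\zeta\}$. Then $[a(n),a(q_0)]=0$ means $n\in\Sigma$. So $\Sigma$ contains a neighbourhood of $q_0$ in the hyperplane $V(0)^\perp$, and this hyperplane is transversal to $\zeta$ by (14). The graph is therefore locally linear. Since $m\ge3$, its domain is connected, so it is linear.

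Thus $\mathbb R\zeta$ is the kernel of a projection of norm one with respect to $h$. By density and compactness, this holds for every $\zeta\ne0$. It then also holds within every three-dimensional subspace. In the dual of such a subspace, every plane is the range of a projection of norm one. By Kakutani (1939), a three-dimensional normed space with this property is Euclidean. So $h$ satisfies the parallelogram law, and $\|\cdot\|$ is Euclidean, a contradiction.

*Case 2: $F=\partial h(n_0)$ contains two points for some unit vector $n_0$.* Let $d\perp n_0$ be their difference. For almost every unit vector $\zeta\perp n_0$, the plane $Q=\operatorname{span}\{n_0,\zeta\}$ is good and $\zeta$ has a unique maximizer $a^+$ on $F$. Since $m\ge3$, we may also require $|\zeta\cdot d|$ to be as small as we like. Parametrize $Q$ with $q(0)=n_0$ and $q'(0)=\zeta$.

By (14), $|\zeta\cdot V(0)|\ge c|V(0)|$, so $V(0)$ is not parallel to $d$. Hence $F\not\subset a^++\mathbb RV(0)$. We can therefore choose $\zeta'$ with $\zeta'\cdot V(0)=\zeta\cdot V(0)$ such that $a^+$ is not in the set $F'$ of maximizers of $\zeta'$ on $F$. For $b\in F'$,
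$$[b,a^+]=h(n_0)\,\zeta\cdot(a^+-b)>0.$$

Let $\theta\downarrow0$ through regular angles. Let $n$ be the orthogonal projection of $q(\theta)+\theta(\zeta'-\zeta)$ onto $V(\theta)^\perp$. Since $V$ is Lipschitz,
$$n=n_0+\theta\zeta'+O(\theta^2),\qquad q(\theta)=n_0+\theta\zeta+O(\theta^2).$$
By monotonicity and upper semicontinuity, $a(q(\theta))\to a^+$, and the sets $\partial h(n)$ accumulate only in $F'$. Taking a small $\theta$ as the new origin of angles proves the assertion. ∎

*Proof of Theorem 2(ii).*

*Step 1: A braking recursion.* Take $Q,q_0,n$ from Lemma 7, with $r$ small in terms of the norm, and write $v^*=V(0)$. Choose a small regular angle $\phi>0$. Then choose regular angles $\phi=\theta_2<\dots<\theta_N=\pi$ with sufficiently small mesh, at most $\phi^2$. For a parameter $\epsilon\in[-\phi,\phi]$, put
$$q_1=n+\epsilon q'(0),\qquad q_k=q(\theta_k)\ \ (2\le k\le N),\qquad q_{k+N}=-q_k.$$

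For $\rho\ge0$, let $A_k$ be the set of means $a_k=\int_0^1b_k(s)\,ds$ of measurable selections
$$b_k(s)\in\partial h\big((1-s)q_k+s\rho q_{k+1}\big).$$
Each $A_k$ is nonempty, compact and convex. By weak\* compactness, it depends upper semicontinuously on $(\epsilon,\rho)$. For $a_k\in A_k$, the recursion
$$\tau_k=\frac{(\rho q_{k+1}-q_k)\cdot v_{k-1}}{h(q_k)},\qquad v_k=v_{k-1}+\tau_ka_k\tag{15}$$
defines a linear map $L:v_0\mapsto v_N$. We seek a solution with $\rho>0$, $v_N=-v_0$ and all $\tau_k>0$.

*Step 2: The case $\rho=0$.* Here $a_1\in\partial h(q_1)$ and $a_k=a(q_k)$ for $2\le k\le N$. Step $k$ is the projection $P_k$ onto $q_k^\perp$ along $a_k$.

For $k\ge2$ we have $\Pi_Qv_k=c_k\Pi_QV(\theta_k)$ with $c_k=[v_k,a_k]=[v_{k-1},a_k]$. For $k\ge3$, (14) gives
$$c_k=\kappa_kc_{k-1},\qquad\kappa_k=\frac{q_{k-1}\cdot a_k}{h(q_{k-1})}\le1,\qquad\tau_k=\frac{c_{k-1}\sin(\theta_k-\theta_{k-1})}{h(q_{k-1})h(q_k)}.\tag{16}$$
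Moreover,
$$h(q_{k-1})(1-\kappa_k)\le(q_k-q_{k-1})\cdot(a_k-a_{k-1}).$$
The points $\Pi_Qa_k$ run monotonically along the boundary of the projected unit ball. Hence $\sum_{k\ge3}(1-\kappa_k)$ is at most $C$ times the mesh.

By dominated convergence in (16), $P_N\cdots P_3V(\phi)\to V(\pi)=-v^*$ as the mesh tends to zero. Also, $P_2,\dots,P_N$ fix $Q^\perp$. Let $L_*$ be the map that annihilates $a_1$, fixes $Q^\perp$ and sends $v^*$ to $-v^*$. For a fine mesh, we obtain
$$|L-L_*|\le C(r+\phi),\qquad|Lv^*+v^*|\le C\phi.$$
The second estimate uses $q_1\cdot v^*=O(\phi)$.

The three eigenspaces of $L_*$ are uniformly transversal, by (14) and since $q_0\cdot a_1\ge c$. So $L$ has a simple real eigenvalue $-\lambda$ near $-1$. Its eigenvector $v_0$, normalized by $[v_0,a(q_0)]=1$, satisfies $|v_0-v^*|\le C\phi$. Since $v_0$ lies in the range $q_0^\perp$ of $P_N$, we have $\Pi_Qv_0=\Pi_Qv^*$. Consequently,
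$$h(q_1)\tau_1=\frac\epsilon{h(q_0)}-(n-q_0)\cdot(v_0-v^*)=\frac\epsilon{h(q_0)}+O(r\phi),$$
$$\lambda=\kappa_3\cdots\kappa_N\big(\kappa_2+\tau_1[a_1,a_2]\big),\qquad\kappa_2:=\frac{q_0\cdot a_2}{h(q_0)}\le1.$$

As $q_0$ is regular, $a_2\to a(q_0)$ and $1-\kappa_2=o(\phi)$ for $\phi\to0$. By Lemma 7, $[a_1,a_2]$ and $[a_1,a(q_0)]$ exceed a positive number that is independent of the small angle $\phi$. Thus
$$\lambda=1+\tau_1[a_1,a_2]+o(\phi).$$
For every choice of $a_1$, it follows that
$$\lambda<1\ \text{ at }\epsilon=-\phi,\qquad\lambda>1\ \text{ at }\epsilon=\phi.\tag{17}$$

Suppose now that $\lambda=1$. Not all $\kappa_k$ equal one, since otherwise regularity would give $a(q_0)=a_2=\dots=a_N=-a(q_0)$. Hence $\tau_1>0$ and $\tau_1=o(\phi)$. It follows that
$$h(q_2)\tau_2=\sin\phi/h(q_0)-O(\tau_1)>0.$$
By (16), all $\tau_k$ are positive.

Put $t_k=\tau_1+\dots+\tau_k$. Let $v(t)$ be any Lipschitz curve with $v(t_k)=v_k$ and $\dot v\in\partial h(q_k)$ on $(t_{k-1},t_k)$, extended by $v(t+t_N)=-v(t)$. We claim that
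$$q_k\cdot v(t)>0\qquad\text{for }t_k<t<t_{k+N}.\tag{18}$$
On the steps $k\ge2$ we have $[v,\dot v]=c_k=1+O(\phi)$. On the first step, $[v,\dot v]=1+O(r+\phi)$. Also $|v|,|\dot v|\le C$. So $|\Pi_Qv|\ge c$, and $\Pi_Qv$ turns with angular speed at least $c$, through the angle $\pi$ in time $t_N$. This proves (18) for $2\le k\le N$.

For $k=1$, let $\hat q\in Q$ be the unit vector near $q_0$ that is orthogonal to $v(t_1)$. On $[t_1,t_{N+1}]$,
$$\hat q\cdot v(t)\ge c\min\{t-t_1,\ t_{N+1}-t\}.$$
The function $(q_1-\hat q)\cdot v$ vanishes at both ends of this interval and is $C(r+\phi)$-Lipschitz. So (18) holds in this case too.

*Step 3: Passing to $\rho>0$.* Delete each $q_k$ with $2\le k<N$ and $a_k=a_{k+1}$, and renumber. Since $P_{k+1}P_k=P_{k+1}$ for such $k$, this only merges steps. For $\rho=0$, it changes neither $L$ nor the curves $v(t)$. Afterwards, for all $k$,
$$\partial h(q_k)\cap\partial h(q_{k+1})=\emptyset,\qquad q_k\cdot b>0\ \text{ for all }b\in\partial h(q_{k+1}).\tag{19}$$
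For the pairs containing $q_1$, disjointness follows from $[a_1,a_2]>0$ and $[a_1,a(q_0)]>0$. The inequality holds because neighbouring vectors were close before the deletion, and the deletion does not change the subdifferential of a successor.

Fix a small $\rho>0$. The set of all $(\epsilon,a_1,\dots,a_N)$ with $|\epsilon|\le\phi$ and $a_k\in A_k$ is connected, as it is compact and has nonempty convex fibres over an interval. The simple eigenvalue $-\lambda$ is continuous on this set, and (17) persists by upper semicontinuity. So $\lambda=1$ at some point of the set.

Let $\rho\to0$ along a sequence for which these solutions converge. The limit is a solution from Step 2 with $\lambda=1$. Hence all $\tau_k$ are bounded below by a positive number along the tail of the sequence.

Extend the data by $\tau_{k+N}=\tau_k$ and $b_{k+N}=-b_k$. For $t=t_{k-1}+s\tau_k$ with $s\in[0,1]$, define
$$p(t)=\rho^k\big((1-s)q_k+s\rho q_{k+1}\big),\qquad\ddot y(t)=b_k(s).$$
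Put $\dot y(0)=v_0$, and choose $y(0)$ so that $y(t+t_N)=-y(t)$. Then $p$ and $\dot p$ decay exponentially, and (T2) holds.

On each step, $\frac d{dt}h(p)=\dot p\cdot\ddot y$. So $h(p)-\dot p\cdot\dot y$ is constant there, and by (15) it is zero. Since $h(p)$ and $\dot y$ are continuous, the jumps of $\dot p$ satisfy
$$\nu_k\cdot\dot y(t_k)=0.$$
Furthermore, $n_k:=\rho^{-k}\tau_k\nu_k=q_k+O(\rho)$.

As $t\uparrow t_k$, the acceleration approaches the set $\partial h(q_{k+1})$. For small $\rho$, the set $\partial h(n_k)$ lies near $\partial h(q_k)$. So (19) gives (T3).

By monotonicity, the inequality in (19) extends, with the same lower bound, to all subgradients at points of the segment from $q_k$ to $q_{k+1}$. Thus, for small $\rho$,
$$n_k\cdot\ddot y>0\quad\text{a.e. on }(t_{k-1},\,t_k+\tau_{k+1}/2).$$
By antiperiodicity, $n_k\cdot\dot y$ is therefore positive near both ends of $(t_k,t_{k+N})$, on intervals whose length is bounded below as $\rho\to0$. Along a subsequence, $\dot y$ converges uniformly to a curve $v$ as in (18). This gives positivity on the rest of the interval.

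Hence, for a sufficiently small $\rho$ in this subsequence, $n_k\cdot y$ attains its minimum exactly at the times $t_k+2t_N\mathbb Z$. Let $\Omega$ be the intersection of a large open cube centred at the origin with the half-spaces
$$n_k\cdot(z-y(t_k))>0,\qquad1\le k\le2N.$$
Then $\Omega=-\Omega$, and (T1) holds once the time origin is moved off the knots.

For general $M$, apply Lemma 6 to $y(\sqrt M\,t)$. Its speed is below $\psi_1$ whenever $\psi_1/\sqrt M>\max\|\dot y\|_\circ$. ∎

**Remark.** The failure is not confined to one state. For fixed $T$, the states with $\mathcal U^M_T\ne\emptyset$ form an open set containing the trap. By (13), a half-space whose boundary passes through the trap contains no state with an infinite admissible continuation. So every run from a certain open set of initially feasible states fails.

The failing run from the origin, by contrast, uses nonoptimal selections. Our results therefore do not exclude guarantees that exploit optimality and restrict the initial states.

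Theorem 3 covers several outputs and nonconvex funnels. It does not contain the scalar theorem of Dennstädt (2022), which assumes less smoothness of the reference and the funnel, uses a one-sided version of (2), and lets $\gamma$ depend on $\dot y$.

## 5. Example

The orbit in Section 4.3 has a fixed size, so a derivative funnel excludes it once $M$ is large. We now construct an orbit that fits into a corner of the funnel at every scale.

*Proof of Theorem 4.* Indices are taken modulo $5$. For small $|d|$, let $\varphi$ be a $5$-periodic function with
$$\dot\varphi(t)=t-d\ \text{ for }|t-d|\le\tfrac54,\qquad\dot\varphi(t+\tfrac52)=-\dot\varphi(t).$$
Put $z_j(t)=\varphi(t+j)$, so that $\ddot z_j=\pm1$. For small $\rho>0$, define
$$(\pi_{-2},\pi_{-1},\pi_0,\pi_1,\pi_2)=\Big(-\rho\,\frac{3+4d}{1-4d},\ 1,\ \rho,\ \rho^2\,\frac{1+4d}{3-4d},\ -\rho\Big).$$
Let $p$ be affine between the integers, with $p_j(k)=\rho^k\pi_{j+k}$.

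On $[0,1]$, the components $p_{-1}$ and $p_0$ are positive and $p_2$ is negative. The component $p_1$ changes from positive to negative at $\frac14+d$, and $p_{-2}$ changes from negative to positive at $\frac34+d$. These are exactly the signs of the $\ddot z_j$. By cyclic symmetry, $\ddot z_j=\operatorname{sign}p_j$ almost everywhere, which is (T2) for the maximum norm.

The jump of $\dot p_j$ at the integer $k$ is $\rho^{k-1}n_{j+k}$, where
$$n_j=\pi_{j-1}-2\rho\pi_j+\rho^2\pi_{j+1}.$$
As $\rho\to0$, we have $n_0\to1$ and $n_j\to0$ for $j\ne0$. Furthermore, $n_{-1}<0$, whereas $\ddot z_{-1}=1$ near $t=0$. This gives (T3) at $t=0$, and by symmetry at every knot.

Put $\Gamma_{ij}=n_{j-i}$ and $\chi(t)=\sum_jn_j\varphi(t+j)$. Then $\Gamma\to I$ as $\rho\to0$, and $(\Gamma z(t))_i=\chi(t+i)$.

The number $\dot\chi(0)$ is a smooth function of $(\rho,d)$ and equals $-d$ at $\rho=0$. By the implicit function theorem, we can choose $d=d(\rho)\to0$ with $\dot\chi(0)=0$. For small $\rho$, the function $\chi$ is strictly convex on $[-1,1]$ and uniformly close to $\varphi$. Hence it attains its minimum exactly on $5\mathbb Z$. Fix such a $\rho$.

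Given $M,\psi_1>0$, let
$$y_i(t)=-1+M\epsilon^2\big(\chi(t/\epsilon+i)-\chi(0)\big).$$
Then $\ddot y=\Gamma u$ with $u(t)=M\ddot z(t/\epsilon)$. For small $\epsilon>0$, we have $y_i<1$ and $\|\dot y\|_\circ<\psi_1$.

The trajectory meets the boundary of the cube only at the times $k\epsilon$, and then only in the facet $y_{-k}=-1$. In the coordinates $\Gamma^{-1}y$, the inward normal of this facet is the row $(n_{j+k})_j$ of $\Gamma$. So (T1) holds for $p(t/\epsilon)$. After moving the time origin off the knots, Lemma 6 applies in these coordinates. ∎

For $\Gamma=I$ and componentwise derivative bounds, the five axes decouple, and the braking time $\psi_1/M$ is safe for each of them. An arbitrarily small coupling thus removes every safe horizon.

## 6. Conclusion

For the double integrator with at least three outputs, ellipsoids are the only norm balls of inputs for which a finite horizon certifies feasibility in every polyhedral funnel and for all bounds. For ellipsoids and large input bounds, this certificate extends to the nonlinear systems of Section 2 and needs neither terminal conditions nor optimal plans. If the actuators are bounded componentwise with enough authority, the guarantee can be recovered by restricting the optimizer to an inscribed ellipsoid.

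The order $1/M$ of the safe horizon cannot be improved in general: a mass approaching a wall slightly too fast stays admissible for almost its whole braking time. The constant given by our proof, however, is very large. Its true dependence on $\Omega$ remains open, as does the case of non-Euclidean input norms for $m=2$.
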